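\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Relay self-oscillation is undecidable for stable, nonminimum phase plants of large fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ideal on-off relay is known to drive a stable second order plant into a single limit cycle from every initial state, provided the plant has a positive zero and a positive DC gain. We prove that no algorithm can recognize this behaviour among plants of a certain fixed, higher order.

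Arbitrarily close to any such second order plant, we construct a family of plants indexed by an integer. They have: (i)~rational coefficients and bounded order, (ii)~simple negative real poles, (iii)~exactly one zero in the right half plane, and (iv)~a positive DC gain. If a prescribed Turing machine does not halt on the index, then a symmetric, unimodal limit cycle is globally asymptotically stable. If it halts, then there are infinitely many open sets of initial states, no two of which converge to a common limit cycle. Hence every sound algorithmic test for self-oscillation misses infinitely many self-oscillating plants.

The bound on the order is large and we do not compute it. The limit cycles in the family are not hyperbolic.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{an} one tell from the coefficients of a plant whether relay feedback will make it settle into one and the same oscillation from every initial state? We show that in general one cannot.

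A \emph{relay feedback system} (RFS) is a linear plant with input $u$ and output $y$, under the feedback $u=-\operatorname{sign}y$. We use the terminology of Rabi~\cite{rabi}. A periodic orbit is \emph{symmetric} if it is invariant under $x\mapsto -x$, and \emph{unimodal} if it has two switches per period. The RFS \emph{self-oscillates} if one periodic orbit attracts all its trajectories.

Relay autotuning~\cite{AH} depends on this behaviour, since it reads information about an unknown plant off the oscillation. The wish to describe the plants that self-oscillate goes back at least to {\AA}str\"om~\cite{astrom}, and it is the opening question of~\cite{rabi}.

\subsection{Previous results}
\subsubsection{Conditions for self-oscillation}
{\AA}str\"om~\cite{astrom} gives an equation for symmetric periodic orbits and a test for their local stability. Holmberg~\cite{holmberg} studies plants of orders one and two. Johansson and Rantzer~\cite{JR} prove an area contraction property for a class of third order plants. For arbitrary order, Megretski~\cite{megretski} gives a sufficient condition in terms of the step response, and Gon\c{c}alves, Megretski and Dahleh~\cite{GMD} give one in terms of linear matrix inequalities. Tong, Grussler and Chong~\cite{TGC} study unimodal oscillations in discrete time.

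Rabi~\cite{rabi} proves that every plant
\begin{equation}\label{eq:base}
G_*(s)=\frac{\gamma-\kappa s}{s^2+a_1s+a_2},\qquad \gamma,\kappa,a_1,a_2>0,
\end{equation}
self-oscillates. That theorem is the starting point of our construction.

Complicated behaviour is also known. An RFS can have fast switches, sliding orbits and unsymmetric cycles~\cite{JRA,BJV}, and Filippov systems can have infinitely many attractors~\cite{simpson}. Such examples leave open whether some test, however elaborate, separates the plants that self-oscillate from those that do not.

\subsubsection{Undecidability and realization results for other systems}
Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT} prove that global stability is undecidable for discrete time linear systems with a saturation on every coordinate. Hilbert's tenth problem was applied to stability questions by da Costa and Doria~\cite{CD}. For equilibria of homogeneous polynomial vector fields, Korda~\cite{korda} recently proved that Lyapunov stability is undecidable, and Shevchenko, Liu and Liu~\cite{SLL} proved the same for global asymptotic stability.

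In those settings many nonlinear terms are at one's disposal. An RFS has a single, prescribed, two-valued nonlinearity, and here its linear part must be stable. Our method reproduces a polynomial vector field only up to higher order errors. So we construct our own vector field, whose behaviour survives such errors.

Two ideas come from delay equations. Feedback with a long delay can change the stability of an oscillation~\cite{YP}. And scalar equations with several delays can realize prescribed normal forms near an equilibrium~\cite{FM,CL}. Lemma~\ref{lem:ridge} is a discrete time relative of the realization theorem of Choi and LeBlanc~\cite{CL}. Those realization results are local, whereas we must control every trajectory.

\subsection{Outline of the rest of the paper}
We work with the sequence of switching times. It obeys a recursion whose nonlinear terms are pieces of the step response, taken near the multiples of the half period. Small changes in the late part of the step response therefore act as weak, delayed, nonlinear feedback on the phase of the oscillation.

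Sections~\ref{sec:def} and~\ref{sec:main} set up the recursion and state the main result. Section~\ref{sec:amp} builds a polynomial vector field that detects integer solutions of a Diophantine equation. Section~\ref{sec:rec} realizes this field in a recursion with finitely many delays. Section~\ref{sec:smooth} produces that recursion from a smooth step response close to that of~\eqref{eq:base}. Section~\ref{sec:rat} replaces the smooth step response by that of a rational plant, and completes the proof.

\section{Preliminary definitions}\label{sec:def}
A \emph{plant} is a strictly proper, Hurwitz stable, rational transfer function $G$. We write $(A,B,C)$ for a minimal realization, and $g$ for the impulse response.

\begin{definition}\label{def:traj}
A trajectory of the RFS is an absolutely continuous function $x$ on a forward half line such that, for some measurable $u$ and almost all $t$,
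\[
\dot x=Ax+Bu,\qquad y=Cx,\qquad |u|=1,\qquad uy=-|y| .
\]
\end{definition}

Our plants have $CB<0$. On the plane $y=0$, one of the two values of $u$ then gives $u\dot y\le-|CB|$. So from every state there is a trajectory that exists for all time. The condition $|u|=1$ excludes the repelling sliding motions of Filippov's theory. Some such convention is needed, because the origin is a Filippov equilibrium of every RFS (see also~\cite[Appendix~A]{rabi}). A zero of $y$ is \emph{transversal} if $|CAx|>|CB|$ there. At such a zero, $\dot y$ has the same sign for all $u\in[-1,1]$, and the continuation is unique.

\begin{definition}
The tail of a plant is $T(t)=\int_t^\infty g$. The norm of the plant, or of its tail, is
\[
\|G\|=\|T\|=\int_0^\infty|g|\;+\;|g(0)|\;+\int_0^\infty|g'| .
\]
\end{definition}

We also call any smooth, compactly supported function $T$ on $[0,\infty)$ a tail, with $g=-T'$. The norm bounds $|(1+s)G(s)|$ on $\re s\ge0$. So if $\|G-G_*\|$ is small, then $G/G_*$ is uniformly close to $1$ at all frequencies. Such a $G$ has $CB<0$ and a positive DC gain. By Rouch\'e's theorem it has exactly one zero in the closed right half plane.

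Fix $h>0$. A \emph{square wave} is a function that alternates between $+1$ and $-1$ at times $t_k$. Its \emph{deviations} are $d_k=t_k-t_{k-1}-h$. Deviation sequences are indexed by $\Z$ or by a half line $k\le k_1$. Let $w$ be the delay operator, $(wd)_k=d_{k-1}$, and put
\[
E_r(w)=1+w+\dots+w^{r-1},\qquad\text{so that}\qquad t_k-t_{k-r}=rh+(E_rd)_k .
\]

\begin{definition}
For $\|d\|_\infty\le h/2$, the switching operator of the tail $T$ is
\[
\Phi_T(d)_k=T(0)+2\sum_{r\ge1}(-1)^r\,T\bigl(rh+(E_rd)_k\bigr).
\]
The symbol of $T$ is the linear part $L_T(w)=2\sum_{r\ge1}(-1)^rT'(rh)E_r(w)$.
\end{definition}

Note that $\Phi_T$ is linear in $T$. Splitting the convolution integral at the switching times gives
\begin{equation}\label{eq:switch}
(g*u)(t_k)=u(t_k-)\,\Phi_T(d)_k .
\end{equation}

\section{Theorems on the undecidability of self-oscillation}\label{sec:main}
\subsection{Two known theorems}
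The plant~\eqref{eq:base} has the realization
\begin{equation}\label{eq:v}
\dot v_1=-a_2v_2+\gamma u,\qquad \dot v_2=v_1-a_1v_2-\kappa u,\qquad\text{with output } v_2 .
\end{equation}

\begin{theorem}[Rabi {\cite[Sections III--VI]{rabi}}]\label{thm:rabi}
Let $u=-1$ and $\xi>-\kappa$. The solution of~\eqref{eq:v} from $(\xi,0)$ first returns to the line $v_2=0$ at a point $(-\varphi(\xi),0)$ with $\varphi(\xi)>\kappa$. We have $|\varphi'(\xi)|<1$, and $\varphi$ is a contraction mapping of $[0,\bar\xi\,]$ for every large $\bar\xi$.
\end{theorem}

The fixed point $\xi_*>\kappa$ of $\varphi$ gives the limit cycle of $G_*$.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{mat}]\label{thm:dprm}
For every recursively enumerable set $\HH$ of positive integers there is a polynomial $P$ with integer coefficients such that a positive integer $a$ lies in $\HH$ if and only if $P(a,x)=0$ for some $x\in\Z^\ell$. The set $\HH$ can be chosen so that its complement is not recursively enumerable.
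\end{theorem}

\subsection{The switching operator governs all plants near $G_*$}
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:reduce}
Let $h$ be the half period of the limit cycle of $G_*$, and let $0<\varrho\le h/2$. There is $\delta_0>0$ such that the following hold for every plant with $\|G-G_*\|\le\delta_0$ and $\Phi_T(0)=0$.
\begin{enumerate}
\item[(a)] The RFS has a symmetric, unimodal periodic orbit $\Gamma$ with half period $h$.
\item[(b)] If $d=0$ is the only solution of $\Phi_T(d)=0$ on $\Z$ with $\|d\|_\infty\le\varrho$, then $\Gamma$ is globally asymptotically stable.
\item[(c)] There is $K_1\ge1$ with the following property for all small $\mu$. Let $u$ be a square wave up to $t_{k-1}$, with deviations at most $\mu$ in magnitude, and let $u$ be constant afterwards. Let $y=g*u+\iota$ on $[t',\infty)$, with $|\iota|+|\dot\iota|\le\mu$. Suppose that $t'=t_{k-1}+h/2$, or that $t'=t_{k-1}$ and $y(t')=0$. Then $y$ has a first zero $t_k>t'$, and $uy<0$ on $(t',t_k)$. This zero is transversal with a uniform margin, and
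\[
|d_k|\le K_1\mu,\qquad |\Phi_T(d)_k|=|\iota(t_k)| .
\]
\end{enumerate}
\end{lemma}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $G_*$ be any plant of the form~\eqref{eq:base}, let $\delta>0$, and let $\HH$ be a recursively enumerable set of positive integers. There are integers $n_0,a_0$, a number $h>0$, and polynomials $\tau_1,\dots,\tau_{n_0}$ with rational coefficients, with the following property. For every integer $a\ge a_0$ the plant
\[
G_a(s)=\sum_{j=1}^{n_0}\frac{\tau_j(1/a)}{s+j}
\]
satisfies $\|G_a-G_*\|<\delta$, and its RFS has a symmetric, unimodal periodic orbit $\Gamma_a$ with half period $h$. With trajectories as in Definition~\ref{def:traj}:
\begin{enumerate}
\item[(i)] If $a\notin\HH$, then $\Gamma_a$ is globally asymptotically stable.
\item[(ii)] If $a\in\HH$, then there are nonempty open sets $\mathcal U_1,\mathcal U_2,\dots$ of initial states with $\sup_{x\in\mathcal U_i}\operatorname{dist}(x,\Gamma_a)\to0$, and disjoint compact intervals $\mathcal I_1,\mathcal I_2,\dots\subset(0,\infty)$, such that every trajectory from $\mathcal U_i$ has uniformly transversal switches and
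\[
\limsup_{k\to\infty}|t_k-t_{k-1}-h|\in\mathcal I_i .
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:amp}--\ref{sec:rat}.

\begin{corollary}\label{cor:main}
There is $n_0$ such that none of the following properties is decidable for plants with rational coefficients and denominator $(s+1)\cdots(s+n_0)$:
\begin{enumerate}
\item the RFS has a globally asymptotically stable limit cycle;
\item the RFS self-oscillates;
\item one periodic orbit attracts almost every initial state.
\end{enumerate}
Moreover, any algorithm that accepts only plants with one of these properties fails to accept infinitely many plants that have all three. These statements remain true for plants that have one zero in the right half plane, have a positive DC gain, and lie within $\delta$ of a given plant~\eqref{eq:base}. Then $n_0$ depends on that plant and on $\delta$.
\end{corollary}

\begin{proof}
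Take $\delta$ small, and take $\HH$ with a complement that is not recursively enumerable. The polynomials $\tau_j$ are fixed, so $a\mapsto G_a$ is computable. If $a\notin\HH$, all three properties hold. If a trajectory with uniformly transversal switches converges to a periodic orbit, then its times between switches approach those of the orbit. So for $a\in\HH$, trajectories from $\mathcal U_1$ and $\mathcal U_2$ cannot converge to the same periodic orbit, and all three properties fail. Finally, a recursively enumerable subset of the complement of $\HH$ must omit infinitely many elements of that complement.
\end{proof}

In particular, no effective hierarchy of matrix inequalities extending~\cite{GMD} can be both sound and complete. By part~(ii) of the theorem, local asymptotic stability of $\Gamma_a$ is undecidable too. Part~(ii) also shows that the self-oscillation of every plant~\eqref{eq:base} can be destroyed by stable unmodelled dynamics whose relative size is arbitrarily small at all frequencies.

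We give no value for $n_0$, and we make no claim about plants of low order. The orbits $\Gamma_a$ have nontrivial multipliers on the unit circle, so we also make no claim about deciding \emph{exponential} stability.

\section{An amplitude equation that detects integer solutions}\label{sec:amp}
We shall construct integers $q,N\ge1$ and a vector field
\begin{equation}\label{eq:F}
F_j(R,\varepsilon)=R_jf_j(R,\varepsilon),\qquad f_j\in\Q[R_1,\dots,R_q,\varepsilon],\qquad j=1,\dots,q,
\end{equation}
where every monomial of $f_j$ has degree at least $N$ in $R$. Put $V(R)=\sum_jR_j$. Given $\varepsilon\in[0,1]$, we call a sequence $R(k)\in\R^q$ a \emph{$(K,M)$-chain} if, for some $\nu\in(0,1]$ and all $k$,
\[
|R(k)|\le KM,\qquad \bigl|R(k)-R(k-1)-\nu F(R(k),\varepsilon)\bigr|\le K\nu M^{2N+1}.
\]

\begin{proposition}\label{prop:amp}
There is a field~\eqref{eq:F} with the following properties.
\begin{enumerate}
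\item[(P1)] $\sum_jF_j(R,0)<0$ whenever $V(R)>0$.
\item[(P2)] For every $K$ there is $M_0>0$ such that the following holds. If $M\le M_0$, and if $\varepsilon=0$ or $\varepsilon=1/a$ for a positive integer $a\notin\HH$, then every $(K,M)$-chain indexed by $\Z$ has $V(R(k))<M/2$ for all $k$.
\item[(P3)] Let $\varepsilon=1/a$ with $a\in\HH$. For every $K$ there are arbitrarily small $M$, and points $R^0$ with positive entries and $V(R^0)=M$, such that the following holds. Every $(K,M)$-chain on $\{0,\dots,k_1\}$ with $|R(0)-R^0|\le KM^{N+1}$ has $M/2\le V(R(k))\le2M$ throughout.
\end{enumerate}
\end{proposition}

The rest of this section proves the proposition, and the symbols introduced in it are local. The idea is to drive $\ell$ lightly damped resonators with a periodic pulse train. A resonator responds only when its frequency is close to an integer. The size $V$ may grow only when all the resonators respond and their frequencies nearly solve $P=0$.

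\subsection{The vector field}
Take $P$ from Theorem~\ref{thm:dprm}, of degree at most $D$, where $D\ge1$. Add an unknown that does not occur in $P$, so that a solvable equation has arbitrarily large solutions. Let $P_\varepsilon(x)=\varepsilon^DP(1/\varepsilon,x)$, which is a polynomial in $(\varepsilon,x)$.

Put $q=3\ell+3$. Choose rational affine coordinates $X=(\xi,c,\zeta)\in\R^\ell\times\mathbb C\times\mathbb C^\ell$ on the hyperplane $\sum_j\hat R_j=1$, such that all $\hat R_j$ are positive on
\[
\Omega=\{\,|\xi|\le3,\ |c|\le2,\ |\zeta_i|\le4\text{ for all }i\,\}.
\]
With $\hat R=R/V$, the pair $(V,X)$ gives coordinates on $\{V>0\}$. Define
\begin{gather*}
\theta=V^{2D+2},\qquad x=\xi/V,\qquad \sigma=1-|c|^2,\qquad
\omega(c)=\frac{2\theta}{\theta^2+|c-1|^2},\qquad b=\bigl(\theta^2+|c-1|^2\bigr)\prod_j\hat R_j,\\
\Pi=|\xi|^2+\theta^{-12}\sigma^2+\theta^{-1}P_\varepsilon(x)^2+16\sum_i\bigl(|\zeta_i|^2-\tfrac12\bigr)^2,
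\end{gather*}
and consider the system
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot c&=b\,(\ii+\sigma)c, &\qquad \dot\zeta_i&=b\,\bigl[(\ii x_i-\theta)\zeta_i+\theta\,\omega(c)\bigr],\\
\dot\xi_i&=b\,V\theta^6\bigl(\tfrac12-|\zeta_i|^2\bigr), & \dot V&=\theta^{30}\bigl[\varepsilon(1-\Pi)-V\bigr].
\end{aligned}
\end{equation}
Each component of $\dot X$ is $\prod_j\hat R_j$ times a rational polynomial in $X,V,1/V$. So in the variables $R$ the system reads $\dot R_j=R_jf_j^0$, with $f_j^0\in\Q[R,1/V,\varepsilon]$. Choose $N_0\ge0$ such that all $V^{N_0}f^0_j$ are polynomials. Set
\[
N=N_0+100(D+1),\qquad f_j=V^{N+N_0}f_j^0 .
\]
This field has the form~\eqref{eq:F}, and (P1) follows from the equation for $\dot V$.

\subsection{Chains solve the system up to negligible errors}
Below, $M$ is small, and the constants in $O(\cdot)$ may depend on $K$ but not on $\nu$ or $\varepsilon$. On $|R|\le KM$ we have $F=O(M^{N+1})$ and $\partial_RF=O(M^N)$. So the piecewise linear interpolant of a chain satisfies $dR/dk=\nu[F(R,\varepsilon)+O(M^{2N+1})]$.

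While $V\ge M/4$, use the time $t$ given by $dt=\nu V^{N+N_0}dk$. Then $X$ is bounded, and $(V,X)$ satisfies~\eqref{eq:ode} almost everywhere, up to errors $O(M^{N-N_0})=O(\theta^{50})$. Since $\Pi=O(\theta^{-12})$,
\begin{equation}\label{eq:Vslow}
\dot V=O(\theta^{18}).
\end{equation}
On $\Omega$ the factor $b$ is bounded, and $1/b=O(\theta^{-2})$. There we also use the time $s$ given by $ds=b\,dt$. Since $\theta\le V^4$, we get
\begin{equation}\label{eq:slow}
\frac{d\theta}{ds}=O(\theta^{16}),\qquad
\frac{dx_i}{ds}=\theta^6\bigl(\tfrac12-|\zeta_i|^2\bigr)+O(\theta^{15}),\qquad
\frac{d\sigma}{ds}=-2|c|^2\sigma+O(\theta^{48}).
\end{equation}

\subsection{A resonator responds only near an integer frequency}
The function $\omega(\ee^{\ii\phi})$ is a multiple of a Poisson kernel. Its Fourier coefficients are $\omega_l=(1+\theta^2/4)^{-1/2}r^{|l|}$, where $r+1/r=2+\theta^2$ and $r=1-\theta+O(\theta^2)$. For real $x$, the periodic solution of $\partial_\phi Z=(\ii x-\theta)Z+\theta\,\omega(\ee^{\ii\phi})$ is
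\[
Z(\phi,x,\theta)=\theta\int_0^\infty \ee^{(\ii x-\theta)s}\,\omega(\ee^{\ii(\phi-s)})\,ds=\sum_{l\in\Z}\frac{\theta\,\omega_l\,\ee^{\ii l\phi}}{\theta+\ii(l-x)} .
\]
We have $\omega\le2/\theta$, and the first derivatives of $\omega$ in $c$ and $\theta$ are $O(\theta^{-2})$. The integral then shows that all first derivatives of $Z$ are $O(\theta^{-2})$.

Let $|x|\le3/V$, and let $l$ be an integer nearest to $x$. Then $\omega_l=1+O(\theta/V)$. The sum of the squares of all the Fourier coefficients is $O(1/\theta)$. So by the Cauchy--Schwarz inequality, the terms of the series other than the $l$th add up to $O(\theta^{1/2})$. Hence
\begin{equation}\label{eq:res}
|Z|^2=\frac1{1+(l-x)^2/\theta^2}+O(\theta^{1/2}).
\end{equation}
Put $\phi=\arg c$ and $\tilde\zeta_i=\zeta_i-Z(\phi,x_i,\theta)$. Suppose $X\in\Omega$ and $|\sigma|\le2\theta^6$. Then $d\phi/ds=1+O(\theta^{48})$ and $\theta\,\omega(c)=\theta\,\omega(\ee^{\ii\phi})+O(\theta^5)$. With~\eqref{eq:slow} this gives $d\tilde\zeta_i/ds=(\ii x_i-\theta)\tilde\zeta_i+O(\theta^4)$, and so
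\begin{equation}\label{eq:track}
\frac{d|\tilde\zeta_i|}{ds}\le-\theta|\tilde\zeta_i|+O(\theta^4).
\end{equation}

\subsection{Without an integer solution, $V$ decreases over long windows}
We prove (P2). Suppose that $\bar V=\sup V\ge M/2$. Choose an instant at which $V>\bar V-\theta^{26}$, and consider the window of $t$-length $\theta^{-6}$ that ends there. By~\eqref{eq:Vslow}, $V$ changes by $O(\theta^{12})$ in this window. So $V\ge M/4$ throughout, and $V$ and $\theta$ are constant up to factors $1+o(1)$.

Call an instant \emph{active} if $\Pi\le1$ and $V\le2\varepsilon$. At inactive instants $\dot V\le-\theta^{30}V/3$. At all instants $\dot V\le2\theta^{30}$. We claim that the active instants in the window have measure $O(\theta^{-4})$. For $\varepsilon=0$ there are none, so let $\varepsilon=1/a$.

At the first active instant we have $|\xi|\le1$, $|\sigma|\le\theta^6$ and $|\zeta_i|^2\le3/4$. By~\eqref{eq:res}, also $|\tilde\zeta_i|<2$. The bounds
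\[
|\xi|\le2,\qquad|\sigma|\le2\theta^6,\qquad|\tilde\zeta_i|\le2
\]
keep $X$ in the interior of $\Omega$, and they persist until the window ends. The first persists because $\dot\xi=O(V\theta^6)$, and the other two by~\eqref{eq:slow} and~\eqref{eq:track}. After an $s$-time $\theta^{-2}$, which is a $t$-time $O(\theta^{-4})$, we have $|\tilde\zeta_i|\le\theta$ by~\eqref{eq:track}.

Suppose that some later instant in the window is active. Then $|\zeta_i|^2\ge1/4$ for all $i$. By~\eqref{eq:res} there is $x^*\in\Z^\ell$ with $|x_i-x_i^*|\le2\theta$. Also $|P_\varepsilon(x)|\le\theta^{1/2}$ and $|x|\le1/V$. Therefore
\[
|P_\varepsilon(x^*)|\le V^{D+1}+O(\theta V^{1-D})\le2V^{D+1}\le2^{D+1}V\varepsilon^D<\varepsilon^D .
\]
So the integer $P(a,x^*)$ is zero, contrary to $a\notin\HH$. This proves the claim.

The change of $V$ over the window is thus at most $O(\theta^{26})-V\theta^{24}/4\le-\theta^{25}$. So $V>\bar V$ at the start of the window, which is absurd.

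\subsection{Each large integer solution creates a trap}
We prove (P3). Let $P(a,x^*)=0$ with $|x^*|$ large. Put $M=1/|x^*|$ and $y_i=(x_i^*-x_i)/\theta$. Consider the set
\begin{equation}\label{eq:trap}
M/2\le V\le2M,\qquad|\sigma|\le\theta^7,\qquad|\tilde\zeta_i|\le\theta,\qquad|y_i-1|\le1/(8\sqrt\ell).
\end{equation}
On this set $X$ lies in the interior of $\Omega$. We check that near each face the motion points strictly inwards.

For $\sigma$ and $\tilde\zeta_i$ this follows from~\eqref{eq:slow} and~\eqref{eq:track}. For $y_i$ it follows from~\eqref{eq:slow} and~\eqref{eq:res}, which give
\[
\frac{dy_i}{ds}=\theta^5\Bigl[\frac1{1+y_i^2}-\frac12+O(\theta^{1/2})\Bigr].
\]
For $V$, note that $\theta^{-1}P_\varepsilon(x)^2=O(\theta V^{2-2D})=O(V^4)$. So
\[
\Pi=\frac{V^2}{M^2}+16\sum_i\Bigl(\frac1{1+y_i^2}-\frac12\Bigr)^2+o(1),
\]
and the middle term is at most $1/4$. Hence for small $M$, the quantity $\varepsilon(1-\Pi)-V$ exceeds $\varepsilon/4$ at $V=M/2$, and is below $-\varepsilon$ at $V=2M$.

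Thus an interpolated chain cannot leave the set~\eqref{eq:trap}. Let $R^0$ be the point with $V=M$, $c=1$, $\tilde\zeta_i=0$ and $y_i=1$. Its entries are positive. The coordinates in~\eqref{eq:trap} have derivatives $O(\theta^{-3})$ with respect to $R$, so the ball of radius $KM^{N+1}=O(\theta^{50})$ about $R^0$ lies in the set. This completes the proof of Proposition~\ref{prop:amp}.\hfill$\square$

\section{A recursion whose modes obey the amplitude equation}\label{sec:rec}
\subsection{The neutral modes}
\begin{definition}
A polynomial $L\in\Q[w]$ is neutral if $L(w)=Q(w)\prod_{j=1}^q(1-\lambda_jw)(1-\bar\lambda_jw)$, where:
\begin{itemize}
\item $Q$ has no zeros in the closed unit disc;
\item the $\lambda_j\in\Q(\ii)$ have modulus one and are multiplicatively independent;
\item none of the numbers $\hat\alpha_j=\alpha_j/(1-\bar\lambda_j)$ is real, where $\alpha_j$ is defined by
\[
\frac1{L(w)}=\frac12\sum_j\Bigl(\frac{\alpha_j}{1-\lambda_jw}+\frac{\bar\alpha_j}{1-\bar\lambda_jw}\Bigr)+H(w),\qquad H\text{ analytic on }|w|\le1 .
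\]
\end{itemize}
\end{definition}

Fix a neutral $L$. For a bounded real sequence $d$, define
\[
n=-Ld,\qquad z_j=\alpha_j\frac{L(w)}{1-\lambda_jw}\,d .
\]
Each $z_j(k)$ is a fixed linear combination of $d_k,\dots,d_{k-\deg L}$. Put
\[
\Lambda=\operatorname{diag}(\lambda_j),\qquad\beta_{jr}=E_r(\bar\lambda_j)\ne0,\qquad\langle\beta_r,z\rangle=\re\sum_j\beta_{jr}z_j .
\]
The definitions give the identities
\begin{equation}\label{eq:modes}
z_j(k)=\lambda_jz_j(k-1)-\alpha_jn_k,\qquad d_k=\re\sum_jz_j(k)-(Hn)_k .
\end{equation}
From these we get, for each fixed $r$,
\begin{align}
(E_rd)_k&=\langle\beta_r,z(k)\rangle+O(\|n\|_\infty),\label{eq:Er}\\
|z_j(k)|^2-|z_j(k-1)|^2&=-2n_k\re\bigl(\alpha_j\bar z_j(k)\bigr)-|\alpha_j|^2n_k^2 .\label{eq:energy}
\end{align}

For a finite family $\psi=(\psi_r)$ of continuous functions, put
\[
W_j^\psi(z)=-2\re(\alpha_j\bar z_j)\sum_r\psi_r(\langle\beta_r,z\rangle).
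\]
Let $\operatorname{av}$ denote the average over independent rotations of $z_1,\dots,z_q$. Conjugating $\beta_{jr}z_j$ does not change $\langle\beta_r,z\rangle$, and therefore
\begin{equation}\label{eq:av}
\operatorname{av}W_j^\psi=-2\sum_r\frac{\re(\alpha_j\beta_{jr})}{|\beta_{jr}|^2}\operatorname{av}\bigl[\re(\beta_{jr}z_j)\,\psi_r(\langle\beta_r,z\rangle)\bigr].
\end{equation}

\subsection{Finitely many delays realize the vector field}
Put $m=2N+1$.

\begin{lemma}\label{lem:ridge}
There is a finite family $p=(p_r)$ of polynomials $p_r\in\Q[x,\varepsilon]$, each divisible by $x^m$, such that $\operatorname{av}W_j^p(z)=F_j(R,\varepsilon)$, where $R_i=|z_i|^2$.
\end{lemma}

\begin{proof}
Fix $s\ge N$. Take $\psi_r(x)=x^{2s+1}$ for one $r$, and zero for the others. The multinomial theorem turns~\eqref{eq:av} into
\[
\operatorname{av}W_j^\psi=-R_j\sum_{|I|=s}C_{jI}\,\re(\alpha_j\beta_{jr})\prod_i|\beta_{ir}|^{2I_i}\,R^I ,
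\]
with positive rational numbers $C_{jI}$ that do not depend on $r$. So it is enough to show that the rational vectors $\bigl(\re(\alpha_j\beta_{jr})\prod_i|\beta_{ir}|^{2I_i}\bigr)_{j,I}$, for $r\ge1$, span the whole space.

Write $\lambda_i^r=\ee^{\ii\phi_i}$. Up to a nonzero factor independent of $r$, the entry $(j,I)$ equals
\[
\bigl[\re\hat\alpha_j\,(1-\cos\phi_j)-\im\hat\alpha_j\,\sin\phi_j\bigr]\prod_i(1-\cos\phi_i)^{I_i}.
\]
By Kronecker's theorem, a linear relation among these entries that holds for all $r$ holds for all $\phi$. Take the part of the relation that is odd in $\phi_j$. Since $\im\hat\alpha_j\ne0$, all its coefficients with first index $j$ vanish.
\end{proof}

For $\nu\in(0,1]$ and $\varepsilon\in[0,1]$, write $p(d)=\sum_rp_r(E_rd,\varepsilon)$. Define the \emph{residual} of $d$ by
\[
e=-Ld-\nu p(d),\qquad\text{so that}\qquad n=\nu p(d)+e .
\]
To allow for an initial transient, we let $\vartheta$ be either the zero sequence or the sequence $\vartheta_k=(1+\max\{k,0\})^{-2}$.

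\begin{lemma}\label{lem:chain}
For every $K_0$ there is $K$, independent of $\nu$ and $\varepsilon$, with the following property. Suppose that $\|d\|_\infty\le\mu\le1$ and $|e_k|\le K_0\nu(\mu^{2m-1}+\mu^m\vartheta_k)$ for all $k$. Then
\begin{equation}\label{eq:dz}
|d_k|\le\sqrt q\,|z(k)|+K\mu^m ,
\end{equation}
and there is a $(K,\mu^2)$-chain with $\bigl|R_j(k)-|z_j(k)|^2\bigr|\le K\mu^{2N+2}$. The chain is defined at all indices of $d$ if $\vartheta=0$, and at those with $k\ge0$ otherwise.
\end{lemma}

\begin{proof}
We have $n=O(\nu\mu^m)$, so~\eqref{eq:modes} gives~\eqref{eq:dz}. By~\eqref{eq:Er} and~\eqref{eq:energy},
\[
|z_j(k)|^2-|z_j(k-1)|^2=\nu W_j^p(z(k))+O(\nu\mu^{2m})+O(\mu^{m+1}\vartheta_k).
\]
The function $W_j^p-\operatorname{av}W_j^p$ is a sum of monomials $z^I\bar z^{I'}$ of degree at least $m+1$, with $I\ne I'$. Since $\lambda^{I'-I}\ne1$, it can be written as $Y_j(z)-Y_j(\Lambda^{-1}z)$, where $Y_j$ is a real polynomial that vanishes to order $m+1$. Also $z(k-1)=\Lambda^{-1}z(k)+O(\mu^m)$. So the increments of $|z_j|^2-\nu Y_j(z)$ are
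\[
\nu\operatorname{av}W_j^p(z(k))+O(\nu\mu^{2m})+O(\mu^{m+1}\vartheta_k).
\]
Let $R_j(k)$ be $|z_j(k)|^2-\nu Y_j(z(k))$ minus the sum of the last error terms over the indices $1,\dots,k$. Then $R_j=|z_j|^2+O(\mu^{m+1})$. By Lemma~\ref{lem:ridge}, $\operatorname{av}W_j^p(z(k))=F_j(R(k),\varepsilon)+O(\mu^{2m})$. It remains to note that $\mu^{2m}=(\mu^2)^{2N+1}$.
\end{proof}

\begin{corollary}\label{cor:local}
For every $K_0$ there is $\mu_0>0$, independent of $\nu$ and $\varepsilon$, with the following property. Let $\varepsilon$ be as in (P2), and let $d$ be indexed by $\Z$. If $\|d\|_\infty\le\mu_0$ and $\|e\|_\infty\le K_0\nu\|d\|_\infty^{2m-1}$, then $d=0$.
\end{corollary}

\begin{proof}
Suppose that $\mu=\|d\|_\infty$ is positive and small. By~\eqref{eq:dz}, the chain of Lemma~\ref{lem:chain} has $\sup V\ge\mu^2/(4q)$. This contradicts (P2) with $M=\mu^2/(4q)$ and a larger $K$.
\end{proof}

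\subsection{Damping removes the solutions of larger amplitude}
Let $\tilde p_r(x,\varepsilon)$ be $p_r(x,\varepsilon)$ multiplied by a fixed smooth function of $x$ that has compact support and equals $1$ near $0$. Since no $\hat\alpha_j$ is real, Kronecker's theorem gives a delay $r_0$ with
\begin{equation}\label{eq:r0}
\re(\alpha_j\beta_{jr_0})=\re\bigl(\hat\alpha_j(1-\bar\lambda_j^{r_0})\bigr)>0\qquad\text{for all }j .
\end{equation}

\begin{lemma}\label{lem:damp}
There are $K_d>0$ and a smooth function $\chi$, with $\chi(x)=0$ near $0$ and $\chi(x)=x$ for large $|x|$, with the following property. Put $\psi_r=\tilde p_r(\cdot,0)+K_d\chi\,\mathbf 1_{r=r_0}$. For all small $\nu>0$, the only bounded solution on $\Z$ of
\begin{equation}\label{eq:ideal}
Ld+\nu\sum_r\psi_r(E_rd)=0
\end{equation}
is $d=0$.
\end{lemma}

\begin{proof}
Let $W=\sum_jW_j^\psi$. We first make $\operatorname{av}W$ negative. By (P1) and Lemma~\ref{lem:ridge}, the contribution of the $\tilde p_r$ to $\operatorname{av}W$ is negative for $0<|z|\le\rho_1$, for some $\rho_1>0$. It is $O(|z|^2)$ for all $z$.

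Take $\chi$ nondecreasing, with $\chi(x)=x$ for $|x|\ge\rho_2$. In~\eqref{eq:av}, the variable $\re(\beta_{jr_0}z_j)$ is symmetric, and is independent of the other terms of $\langle\beta_{r_0},z\rangle$. So each of the averages $\operatorname{av}[\re(\beta_{jr_0}z_j)\chi(\langle\beta_{r_0},z\rangle)]$ is nonnegative. Since $x\chi(x)\ge x^2-\rho_2^2$, their sum over $j$ is at least $\frac12\sum_j|\beta_{jr_0}z_j|^2-\rho_2^2$. Choose $\rho_2$ small, and then $K_d$ large. By~\eqref{eq:r0}, $\operatorname{av}W(z)/|z|^2$ is then negative, and is bounded away from zero outside each neighbourhood of the origin.

Now let $d\ne0$ be a bounded solution, and put $\mu=\|d\|_\infty$. If $\mu$ is small, then the residual for $\varepsilon=0$ vanishes. So Corollary~\ref{cor:local} gives $\mu\ge\mu_0$, for some $\mu_0>0$ independent of $\nu$. The $\psi_r$ are Lipschitz, so $n=O(\nu\mu)$. Put $M=\sup_k|z(k)|^2$. For small $\nu$, \eqref{eq:modes} gives $M\ge\mu^2/(2q)$. By \eqref{eq:modes}--\eqref{eq:energy}, for every integer $J\ge1$,
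\[
|z(k)|^2-|z(k-J)|^2=\nu\sum_{i=0}^{J-1}W(\Lambda^{-i}z(k))+O(\nu^2J^2M).
\]
The restrictions of $W/|z|^2$ to the rotation orbits form a bounded, equi-Lipschitz family of functions on the torus. So by Weyl's equidistribution theorem there are $J$ and $c>0$, independent of $\nu$ and $d$, such that the sum is at most $-cJM$ whenever $|z(k)|^2\ge M/2$. Let $\nu$ be small compared with $c/J$, and take $k$ with $|z(k)|^2$ close to $M$. Then $|z(k-J)|^2>M$, a contradiction.
\end{proof}

\section{A smooth step response that produces the recursion}\label{sec:smooth}
Replacing $G_*(s)$ by $G_*(cs)$ multiplies the half period by $c$. It changes $G_*$ only slightly in norm if $c$ is near $1$. So in proving Theorem~\ref{thm:main} we may assume that the half period $h$ of $G_*$ satisfies $\ee^{-h}\in\Q$.

\subsection{The symbol of the second order plant has no zeros in the unit disc}
Let $T_*$ and $L_*$ be the tail and symbol of $G_*$. In this subsection $(A,B,C)$ is the realization~\eqref{eq:v}. Up to sign, the velocity on the limit cycle just before a switch is $v^\circ=2\ee^{Ah}(I+\ee^{Ah})^{-1}B$. The Jacobian of the map to the next switching point is $S=(I-v^\circ C/Cv^\circ)\ee^{Ah}$, as in~\cite{astrom}. Its eigenvalues are $0$ and $-\varphi'(\xi_*)$. Summing the series for $L_*$ and using the matrix determinant lemma, we get
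\[
L_*(w)=C(I+w\ee^{Ah})^{-1}v^\circ=Cv^\circ\,\frac{\det(I+wS)}{\det(I+w\ee^{Ah})}=Cv^\circ\,\frac{1-\varphi'(\xi_*)w}{\det(I+w\ee^{Ah})}.
\]
By Theorem~\ref{thm:rabi}, $L_*$ has no zeros or poles in the closed unit disc. Since $\Phi_{T_*}(d)=L_*d+O(\|d\|_\infty^2)$, there are $c_*>0$ and $\varrho\in(0,h/2]$ such that for sequences on $\Z$,
\begin{equation}\label{eq:coerc}
\|\Phi_{T_*}(d)\|_\infty\ge c_*\|d\|_\infty\qquad\text{if }\|d\|_\infty\le\varrho .
\end{equation}
Fix this $\varrho$. We may assume that $\delta\le\delta_0$, with $\delta_0$ from Lemma~\ref{lem:reduce}.

\subsection{Rigid tails, flat tails, and bumps}
A tail is \emph{rigid} if $d=0$ solves $\Phi_T(d)=0$, and is the only solution on $\Z$ with $\|d\|_\infty\le\varrho$. A tail is \emph{flat} if it has compact support, is affine near each $rh$ with $r\ge1$, and has $\Phi_T(0)=0$. For a flat tail, $\Phi_T(d)=L_Td$ for all small $d$.

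\begin{lemma}\label{lem:compact}
Let $T$ be rigid with compact support, and let $\mu>0$. There is $c>0$ such that $\|d\|_\infty\le\varrho$ and $\|\Phi_T(d)\|_\infty\le c$ imply $\|d\|_\infty\le\mu$, for all $d$ on $\Z$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $c\to0$, and shift each so that $|d_0|>\mu$. A subsequence converges termwise, and its limit contradicts rigidity.
\end{proof}

Let $\psi=(\psi_r)$ be a finite family of smooth, compactly supported functions that vanish at $0$. Put
\[
U_\eta[\psi](t)=\frac\eta2\sum_r(-1)^r\psi_r\Bigl(\frac{t-rh}\eta\Bigr).
\]
As $\eta\to0$, the function $U=U_\eta[\psi]$ has three properties.
\begin{enumerate}
\item[(U1)] $\|U\|=\frac12\sum_r\int|\psi_r''|+O(\eta)$.
\item[(U2)] $\Phi_U(d)=O(\eta)$, uniformly for $\|d\|_\infty\le\varrho$.
\item[(U3)] $\Phi_U(d)=\eta\sum_r\psi_r(E_rd/\eta)$ on a ball about $d=0$ whose radius does not depend on $\eta$.
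\end{enumerate}
Suppose that $T$ is flat and rigid. By (U2) and Lemma~\ref{lem:compact}, the solutions of $\Phi_{T+U}(d)=0$ with $\|d\|_\infty\le\varrho$ tend to zero uniformly as $\eta\to0$. So for small $\eta$ they all satisfy
\begin{equation}\label{eq:patch}
L_Td+\eta\sum_r\psi_r(E_rd/\eta)=0 .
\end{equation}
Thus $T+U$ is rigid for small $\eta$ if~\eqref{eq:patch} has no nonzero bounded solution. We shall use this observation repeatedly, on smaller and smaller scales $\eta$.

\subsection{A short path of symbols that ends at a neutral polynomial}
Let $\|\cdot\|_1$ denote the sum of the moduli of the Fourier coefficients on the unit circle. We measure the length of a path of polynomials in the norm $L\mapsto\|(1-w)L\|_1$.

\begin{lemma}\label{lem:path}
Let $\delta_1>0$. There are a flat, rigid tail $T_0$ with $\|T_0-T_*\|<\delta_1$, and a path $L_\sigma$, $0\le\sigma\le1$, of length less than $\delta_1$, such that $L_0$ is the symbol of $T_0$ and $L=L_1$ is neutral. Moreover, let $r_0$ satisfy~\eqref{eq:r0}. Then there is $t_0>0$ such that $L_\sigma+tE_{r_0}$ has no zeros on the unit circle when $0\le t\le t_0$ and $(\sigma,t)\ne(1,0)$.
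\end{lemma}

\begin{proof}
\emph{The path.} Take a rational $\rho<1$ close to $1$. Let $\pi_1,\dots,\pi_q$ be Gaussian primes that divide distinct rational primes congruent to $1$ modulo $4$. The numbers $\pi_j/\bar\pi_j$ are multiplicatively independent. Let $\lambda_j$ be a positive power of $\pi_j/\bar\pi_j$ with $|\lambda_j-1|\le1-\rho$.

Let $Q\in\Q[w]$ approximate $L_*(w)/(1-\rho w)^{2q}$ uniformly on a disc of radius greater than $1$. The approximation can be as good as we like, and then $Q$ has no zeros in the closed unit disc. With $\lambda$ running over the $2q$ numbers $\lambda_j,\bar\lambda_j$, put
\[
L_\sigma(w)=Q(w)\prod_\lambda\bigl(1-[\rho+\sigma(\lambda-\rho)]w\bigr)=L_0(w)\prod_\lambda\Bigl(1+\frac{\sigma(\rho-\lambda)w}{1-\rho w}\Bigr).
\]
Multiplying $Q$ by $1+\tau w$ divides $\hat\alpha_j$ by $1+\tau\bar\lambda_j$. For each $j$ the quotient is real for at most one real $\tau$. So with a small rational $\tau$ we can arrange that $L_1$ is neutral.

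Each factor in the last product has $\|\cdot\|_1\le3$. Also $|\rho-\lambda|\le2(1-\rho)$ and $\|(1-w)/(1-\rho w)\|_1=2$. Hence
\[
\|(1-w)\partial_\sigma L_\sigma\|_1\le8q\,3^{2q}(1-\rho)\|L_0\|_1 .
\]
We may assume that $\|L_0\|_1\le\|L_*\|_1+1$. So the length is less than $\delta_1$ if $\rho$ was chosen close enough to $1$.

\emph{The zeros.} For $\sigma<1$, $L_\sigma$ has no zeros in the closed unit disc. By compactness, it is enough to consider $(\sigma,t)$ near $(1,0)$, and the simple zero $w_j(\sigma,t)$ near $\bar\lambda_j$. At $(1,0)$ we have
\[
\partial_\sigma|w_j|=-(1-\rho\re\lambda_j)<0,\qquad\partial_t|w_j|=\tfrac12\re(\alpha_j\beta_{jr_0})>0 .
\]
So $|w_j|>1$ at all other nearby points with $\sigma\le1$ and $t\ge0$.

\emph{The tail.} Multiply $T_*''$ by a smooth cutoff that vanishes for large $t$ and near each $rh$. Choose it so that the change is small in $L^1((1+t)^4dt)$, and integrate twice from infinity. Near finitely many points $rh$, add multiples of translates of a fixed bump that equals $x$ near $x=0$, so that the symbol becomes $L_0$. Then add a multiple of a fixed bump that is constant near $h$, so that the switching operator vanishes at $0$.

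The result $T_0$ is flat. By Cauchy's estimates for the coefficients of $L_0-L_*$, the number $\epsilon_0=\int(1+t)^3|T_0''-T_*''|\,dt$ can be made as small as we like. We have $\|T_0-T_*\|=O(\epsilon_0)$ and $|T_0'-T_*'|\le\epsilon_0(1+t)^{-3}$. The latter bound gives $\Phi_{T_0}(d)-\Phi_{T_*}(d)=O(\epsilon_0\|d\|_\infty)$. So $T_0$ is rigid by~\eqref{eq:coerc}.
\end{proof}

\subsection{Rigidity can be carried along the path}
\begin{proposition}\label{prop:smooth}
There are a neutral $L$, rational numbers $\nu,\eta\in(0,1]$, a number $\mu_1\in(0,1]$, and compactly supported smooth tails $\hat T_\varepsilon=\sum_l\varepsilon^l\hat T^{(l)}$ (a finite sum), such that:
\begin{enumerate}
\item[(a)] $\hat T_0$ is rigid, and $\|\hat T_0-T_*\|<\delta/2$;
\item[(b)] $\eta^{-1}\Phi_{\hat T_\varepsilon}(\eta d)=Ld+\nu p(d)$ whenever $\|d\|_\infty\le\mu_1$;
\item[(c)] $\Phi_{\hat T^{(l)}}(0)=0$, and all derivatives of $\hat T^{(l)}$ of positive order are rational at every $rh$ with $r\ge1$.
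\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:path} with a small $\delta_1$. For the resulting $L$, take $p$, $K_d$, $\psi_r$ and a small rational $\nu$ from Lemmas~\ref{lem:ridge} and~\ref{lem:damp}. Consider the path that runs straight from $L_0$ to $L_0+\nu K_dE_{r_0}$, and then along $L_\sigma+\nu K_dE_{r_0}$. For small $\nu$ its length is less than $2\delta_1$, and none of its polynomials vanishes on the unit circle. Subdivide it so finely that consecutive polynomials $L'$ and $L''=L'+\sum_rb_rE_r$ satisfy
\[
\|1/L'\|_1\sum_rr|b_r|<1 .
\]

Fix a smooth, compactly supported $\phi$ with $|\phi(x)|\le|x|$ everywhere and $\phi(x)=x$ near $0$. Suppose that $T$ is flat and rigid, with symbol $L'$. Then $T+U_\eta[(b_r\phi)]$ is flat, with symbol $L''$. For this family, a bounded solution of~\eqref{eq:patch} satisfies $\|d\|_\infty\le\|1/L'\|_1\sum_rr|b_r|\,\|d\|_\infty$, and so is zero. Hence the new tail is rigid for small $\eta$.

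Since $\sum_r|b_r|\le\|(1-w)(L''-L')\|_1$, property (U1) bounds the norm of this change by an absolute constant times the length of the step. After finitely many steps we reach a flat, rigid tail $T_1$ with symbol $L+\nu K_dE_{r_0}$. It satisfies $\|T_1-T_*\|=O(\delta_1)$, with an absolute constant.

With a last small rational $\eta$, set
\[
\hat T_\varepsilon=T_1+\nu\,U_\eta\Bigl[\bigl(\tilde p_r(x,\varepsilon)+K_d(\chi(x)-x)\mathbf 1_{r=r_0}\bigr)_r\Bigr].
\]
For $\varepsilon=0$, equation~\eqref{eq:patch} says that $d/\eta$ solves~\eqref{eq:ideal}. So $\hat T_0$ is rigid by Lemma~\ref{lem:damp}. By (U1) the last change has norm $O(\nu)$. Thus (a) holds if $\delta_1$, and then $\nu$, are small. Part (b) follows from (U3), and (c) holds because $L$, $p$, $\nu$ and $\eta$ are rational.
\end{proof}

\section{Rational plants with the same asymptotic behaviour}\label{sec:rat}
From now on $L,p,\nu,\eta$ are fixed. The tail of a rational plant is analytic, so it cannot agree with $\hat T_\varepsilon$ near all the points $rh$. Nor is it enough to approximate, because the behaviour we want depends on terms of high order. We show that it suffices to match finitely many linear functionals exactly.

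\subsection{Null perturbations contribute only high order residuals}
Put $\|\Delta\|_\sharp=\max_{0\le i<2m}\sup_{t\ge0}\ee^t|\Delta^{(i)}(t)|$. Let $\mathcal M$ be the finite set of products of at most $2m\max_r\deg_xp_r$ factors $\lambda_j^{\pm1}$, including the empty product. Call $\Delta$ \emph{null} if
\begin{equation}\label{eq:null}
\Phi_\Delta(0)=0,\qquad\sum_{r\ge1}(-1)^r\Delta^{(i)}(rh)\,r^l\omega^r=0\quad\text{for }1\le i\le2m-2,\ \ 0\le l\le4m,\ \ \omega\in\mathcal M .
\end{equation}

\begin{lemma}\label{lem:null}
There is $\delta_2>0$ with the following property. Let $\Delta$ be null with $\|\Delta\|_\sharp\le\delta_2$, let $\varepsilon\in[0,1]$, and let $\|d\|_\infty\le\mu$ with $0<\mu\le\mu_1$. Put $e_k^*=\sup_{i\ge0}(1+i)^{-2}|e_{k-i}|$, where $e$ is the residual of $d$. Then
\begin{equation}\label{eq:nullbound}
\eta^{-1}|\Phi_\Delta(\eta d)_k|\le\tfrac12\bigl(\mu^{2m-1}+e_k^*\bigr).
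\end{equation}
If in addition $\eta^{-1}|\Phi_{\hat T_\varepsilon+\Delta}(\eta d)_k|\le K_0\mu^m\vartheta_k$ for all $k$, then
\begin{equation}\label{eq:ebound}
|e_k|\le2\bigl(\mu^{2m-1}+K_0\mu^m\vartheta_k\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:nullbound} we may take $k=0$. Put $\Theta=\mu^{2m-1}+e_0^*$, and note that $\Theta=O(1)$. Solving~\eqref{eq:modes} backwards from the index $0$ gives $d=d^0+\mathcal Jn$ at the nonpositive indices, where
\[
d^0_{-i}=\re\sum_j\lambda_j^{-i}z_j(0),\qquad(\mathcal Jn)_{-i}=\sum_{l=0}^{i-1}\re\Bigl(\sum_j\alpha_j\lambda_j^{l-i}\Bigr)n_{-l}-(Hn)_{-i}.
\]
The operator $\mathcal J$ raises the degree of polynomial growth in $i$ by at most one. Since $n=\nu p(d)+e$, we get $(d-d^0)_{-i}=O\bigl((1+i)^3(\mu^m+e_0^*)\bigr)$. Both $d$ and $d^0$ are $O(\mu)$, so $(p(d)-p(d^0))_{-i}=O((1+i)^3\Theta)$. Hence $d^1=d^0+\nu\mathcal Jp(d^0)$ satisfies $(d-d^1)_{-i}=O((1+i)^4\Theta)$. It follows that
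\begin{equation}\label{eq:powers}
\bigl((E_rd)_0\bigr)^i-\bigl((E_rd^1)_0\bigr)^i=O(r^{5i}\Theta),\qquad1\le i\le2m-2 .
\end{equation}

The sequence $p(d^0)$ is a combination of geometric sequences, whose ratios are products of at most $\max_r\deg_xp_r$ factors $\lambda_j^{\pm1}$. Applying $\mathcal J$, and then taking partial sums, introduces at most the further ratios $\lambda_j^{\pm1}$ and $1$, and polynomial factors of degree at most two. So for $i\le2m-2$, the function $r\mapsto((E_rd^1)_0)^i$ is a combination of the functions $r^l\omega^r$ that occur in~\eqref{eq:null}.

Since $rh+\eta(E_rd)_0\ge rh/2$, Taylor's theorem gives
\[
\Phi_\Delta(\eta d)_0=2\sum_{i=1}^{2m-2}\frac{\eta^i}{i!}\sum_{r\ge1}(-1)^r\Delta^{(i)}(rh)\bigl((E_rd)_0\bigr)^i+O(\|\Delta\|_\sharp\,\mu^{2m-1}).
\]
The inner sums vanish when $d$ is replaced by $d^1$. By~\eqref{eq:powers}, the whole expression is therefore $O(\|\Delta\|_\sharp\Theta)$. This proves~\eqref{eq:nullbound} for small $\delta_2$.

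By Proposition~\ref{prop:smooth}(b),
\begin{equation}\label{eq:eid}
\eta e=\Phi_\Delta(\eta d)-\Phi_{\hat T_\varepsilon+\Delta}(\eta d).
\end{equation}
Put $\varpi_k=\mu^{2m-1}+K_0\mu^m\vartheta_k$ and $S=\sup_k|e_k|/\varpi_k$, which is finite. Since $\varpi_{k-i}\le(1+i)^2\varpi_k$, we have $e_k^*\le S\varpi_k$. Then~\eqref{eq:nullbound} and~\eqref{eq:eid} give $S\le S/2+1$, which is~\eqref{eq:ebound}.
\end{proof}

\subsection{The family of plants}
Let $\mathcal E$ be the set of finite rational linear combinations of $\ee^{-t},\ee^{-2t},\dots$

\begin{lemma}\label{lem:rational}
For each $l$ there is $T^{(l)}\in\mathcal E$ such that $T^{(l)}-\hat T^{(l)}$ is null and has arbitrarily small norm $\|\cdot\|_\sharp$.
\end{lemma}

\begin{proof}
Write $\hat T^{(l)}(t)=\ee^{-t}f(\ee^{-t})$, with $f$ smooth on $[0,1]$. Approximating $f$ in $C^{2m}[0,1]$ by rational polynomials shows that $\hat T^{(l)}$ is a $\|\cdot\|_\sharp$-limit of elements of $\mathcal E$.

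Let $\mathcal A$ be the continuous linear map that lists the real and imaginary parts of the functionals in~\eqref{eq:null}. It takes rational values on $\mathcal E$, because $\ee^{-h}\in\Q$ and $\mathcal M\subset\Q(\ii)$. It takes a rational value at $\hat T^{(l)}$, by Proposition~\ref{prop:smooth}(c) and compactness of the support.

Choose $S_1,\dots,S_J\in\mathcal E$ whose images form a basis of the real span of $\mathcal A(\mathcal E)$. This span is closed, so it contains $\mathcal A\hat T^{(l)}$. If $S\in\mathcal E$ is close to $\hat T^{(l)}$, then $\mathcal A(\hat T^{(l)}-S)=\sum_ic_i\mathcal AS_i$, where the $c_i$ are small and rational. Take $T^{(l)}=S+\sum_ic_iS_i$.
\end{proof}

Let $\mu_0\le\mu_1$ be as in Corollary~\ref{cor:local}, for $K_0=2/\nu$. Let $c$ be as in Lemma~\ref{lem:compact}, for the tail $\hat T_0$ and the radius $\eta\mu_0$. Put $T_\varepsilon=\sum_l\varepsilon^lT^{(l)}$. Choose the approximations in Lemma~\ref{lem:rational} so close, and $a_0$ so large, that for $0<\varepsilon\le1/a_0$,
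\begin{equation}\label{eq:final}
\|T_\varepsilon-T_*\|<\delta,\qquad\|T_\varepsilon-\hat T_\varepsilon\|_\sharp\le\delta_2,\qquad\sup_{\|d\|_\infty\le\varrho}\|\Phi_{T_\varepsilon}(d)-\Phi_{\hat T_0}(d)\|_\infty\le c .
\end{equation}
For $a\ge a_0$, let $\varepsilon=1/a$, and let $G_a$ be the plant with tail $T_\varepsilon$. It has the form stated in Theorem~\ref{thm:main}. The difference $T_\varepsilon-\hat T_\varepsilon$ is null, so $\Phi_{T_\varepsilon}(0)=0$. Lemma~\ref{lem:reduce}(a) then gives the orbit $\Gamma_a$.

\subsection{Case $a\notin\HH$: the limit cycle is globally asymptotically stable}
Suppose that $\Phi_{T_\varepsilon}(\eta d)=0$ on $\Z$, with $\|\eta d\|_\infty\le\varrho$. By~\eqref{eq:final} and Lemma~\ref{lem:compact}, $\|d\|_\infty\le\mu_0$. Lemma~\ref{lem:null} with $\vartheta=0$ gives $\|e\|_\infty\le2\|d\|_\infty^{2m-1}$. So $d=0$ by Corollary~\ref{cor:local}. Lemma~\ref{lem:reduce}(b) now proves part~(i) of Theorem~\ref{thm:main}.

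\subsection{Case $a\in\HH$: infinitely many traps surround the periodic orbit}
Take $M$ and $R^0$ from (P3). The constants that arise below do not depend on $M$, so the constant $K$ in (P3) can be fixed before $M$ is chosen. Let $\vartheta$ be the nonzero choice, and put
\[
\mu=2\sqrt{qM},\qquad d_k=\re\sum_j\sqrt{R_j^0}\;\lambda_j^k\quad\text{for }k\le0 .
\]
For $k\le0$ we have $|d_k|\le\mu$, $(Ld)_k=0$ and $|z_j(k)|^2=R_j^0$. The residual is $-\nu p(d)=O(\mu^m)$. So by~\eqref{eq:nullbound} and~\eqref{eq:eid},
\begin{equation}\label{eq:hist}
\Phi_{T_\varepsilon}(\eta d)_k=O(\mu^m)\qquad\text{for }k\le0 .
\end{equation}

Drive the plant in open loop with a square wave that has deviations $\eta d_k$ and last switching time $t_0=0$. Let $x^0$ be the state at time $h/2$. It lies within $O(\mu)$ of $\Gamma_a$. Let $\mathcal U$ be an open ball about $x^0$ of radius at most $\mu$. Take it so small that, for $x\in\mathcal U$, the function $\iota(t)=C\ee^{A(t-h/2)}(x-x^0)$ satisfies
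\[
|\iota(t)|+|\dot\iota(t)|\le\eta\mu^m(1+2t/h)^{-2}\qquad\text{for }t\ge h/2 .
\]
Start the RFS at time $h/2$ from any $x\in\mathcal U$, and extend its input backwards by the square wave above. Its output is $y=g*u+\iota$.

We show by induction that it has switching times $t_k$, $k\ge1$, whose deviations $\eta d_k$ satisfy $|d_k|\le\mu$. Suppose that this holds before the index $k$. Lemma~\ref{lem:reduce}(c) gives the next switch, which is transversal and has $|d_k|\le K_1\mu$. Since $t_i\ge ih/2$, it also gives $|\Phi_{T_\varepsilon}(\eta d)_i|\le\eta\mu^m\vartheta_i$ for $1\le i\le k$.

Together with~\eqref{eq:hist}, this lets us apply Lemmas~\ref{lem:null} and~\ref{lem:chain} on the indices up to $k$, with $K_1\mu$ in place of $\mu$. We obtain a $(K,M)$-chain on $\{0,\dots,k\}$ that stays within $KM^{N+1}$ of $(|z_j|^2)_j$. In particular it starts that close to $R^0$. So by (P3),
\begin{equation}\label{eq:zbound}
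M/3\le|z(k)|^2\le3M .
\end{equation}
By~\eqref{eq:dz}, $|d_k|\le\sqrt{3qM}+O(\mu^m)\le\mu$. This completes the induction.

Thus~\eqref{eq:zbound} holds for all $k\ge1$. The vector $z(k)$ is a fixed linear function of $d_k,\dots,d_{k-\deg L}$. So there is $c'>0$, independent of $M$, such that
\[
c'\sqrt M\le\limsup_{k\to\infty}|t_k-t_{k-1}-h|\le2\eta\sqrt{qM}.
\]
Let $M$ run through values that tend to zero so quickly that these intervals are disjoint. This gives the sets $\mathcal U_i$ and the intervals $\mathcal I_i$, and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\appendices
\section{Trajectories of the discontinuous ODE for plants near $G_*$}
We prove Lemma~\ref{lem:reduce}. Given an input $u:\R\to[-1,1]$, let $v$ be the bounded solution of~\eqref{eq:v}. Write $y=v_2+\tilde y$. If $y=g*u$, then $|\tilde y|+|\dot{\tilde y}|\le\delta_0$ almost everywhere. In all cases,
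\begin{equation}\label{eq:ydot}
\dot y=v_1-a_1v_2-\kappa u+\dot{\tilde y}.
\end{equation}
Since $\xi_*>\kappa$, we have the following fact when $\tilde y$ and $\dot{\tilde y}$ are small.

\smallskip\noindent
$(*)$\ \emph{While $v$ is near $(\pm\xi_*,0)$, the derivative $\dot y$ has the sign $\pm$ and is bounded away from zero, whatever the value of $u\in[-1,1]$. Near the rest of the limit cycle of $G_*$, the output $y$ has the sign of $v_2$.}

\subsection*{Parts (a) and (c)}
For the periodic square wave, $v$ runs along the limit cycle of $G_*$, and $y$ vanishes at the switching times by~\eqref{eq:switch}. So $(*)$ gives $uy<0$ between switches. This proves (a).

In (c), $v$ stays within $O(\mu)$ of one half of that cycle, continued slightly beyond its end. So $(*)$ gives the sign of $y$, and a transversal first zero near $t_{k-1}+h$. Since $\Phi_T$ is Lipschitz and $\Phi_T(0)=0$, we have $y(t_{k-1}+h)=O(\mu)$. Hence $d_k=O(\mu)$. The last claim is~\eqref{eq:switch}.

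\subsection*{Part (b)}
\emph{Trajectories keep away from $v=0$.} Extend the input of a trajectory by zero to earlier times. Then $|\tilde y|+|\dot{\tilde y}|\le2\delta_0$ after a time that is uniform on bounded sets of initial states. By~\eqref{eq:ydot}, if $r_1$ and $\delta_0$ are small, then $|\dot y+\kappa u|\le\kappa/2$ at late times with $|v|\le r_1$. Since $|u|=1$, we have $\dot y\ne0$, and hence $y\ne0$, at almost all such times. So $d|y|/dt\ge\kappa/2$ at almost all of them.

If $|v(t)|\le r_1/2$, then $|v|\le r_1$ during a preceding interval of some fixed length $\tau$. So $|v_2(t)|\ge\kappa\tau/2-2\delta_0$. Hence there is $r_*>0$, independent of the small number $\delta_0$, such that $|v|\ge r_*$ at all late times.

Call $u:\R\to[-1,1]$ a \emph{complete motion} of $G$ if $y=g*u$ satisfies $uy=-|y|$ almost everywhere, and $|v|\ge r_*$ everywhere. Weak-$*$ convergence of inputs implies locally uniform convergence of $v$ and $y$. So any sequence of trajectories from a bounded set, shifted by times that tend to infinity, has a subsequence whose inputs converge to a complete motion. Likewise, complete motions of plants that tend to $G_*$ have a subsequence converging to a complete motion of $G_*$.

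\emph{Every complete motion of $G_*$ is its limit cycle.} Here $y=v_2$. If $y$ vanished on a backward half line, then $u=v_1/\kappa$ and $\dot v_1=\gamma v_1/\kappa$ there. So $v$ would tend to zero backwards in time, which is excluded. Thus the set $\{y\ne0\}$ contains arbitrarily early times. Its components have bounded length, because $v$ is bounded and $G_*(0)>0$.

A component with $y>0$ starts at a point $(\xi,0)$ with $\xi>-\kappa$; at $\xi=-\kappa$ we would have $\dot y=0$ and $\ddot y=-\gamma$. By Theorem~\ref{thm:rabi} it ends at $(-\varphi(\xi),0)$. This zero is transversal, so a component with $y<0$ begins at once. By symmetry, the later switching points are given by iterating $\varphi$. We can start arbitrarily early and $\varphi$ is a contraction, so all switching points are $(\pm\xi_*,0)$.

\emph{Every complete motion of $G$ is $\Gamma$.} By the last step and compactness, the following holds when $\delta_0$ is small. For every complete motion of $G$, and on every time interval of length $6h$, the function $v$ is as close as we like to a time shift of the limit cycle of $G_*$. By $(*)$, $u$ is then a square wave with $\|d\|_\infty\le\varrho$, and $y$ vanishes at its switching times. By~\eqref{eq:switch}, $\Phi_T(d)=0$. So $d=0$ by hypothesis.

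\emph{Conclusion.} It follows that $\Gamma$ attracts all trajectories, uniformly on bounded sets of initial states. Suppose that $\Gamma$ were not Lyapunov stable. Then trajectories starting arbitrarily near $\Gamma$ would reach a fixed distance from it, and by uniform attraction they would do so in bounded time. A limit of them would start on $\Gamma$ and leave it, with $|u|\le1$ and $uy=-|y|$. This is impossible, because the zeros of $y$ on $\Gamma$ are transversal.\hfill$\square$

\end{document}
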